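\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode,parskip}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\dis}{\operatorname{dis}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\miss}{\operatorname{miss}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\cw}{\textsc{CWPlugin}}
\newcommand{\pp}{\textsc{PathPlugin}}

\title{A Nearly Label-Optimal Plugin Method for Metric\\ Optimization of Misspecified Black-Box Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \cw{} method of Devic et al.\ re-weighs the classes of a black-box predictor, and is consistent for linear diagonal metrics when the predictor outputs the true conditional probabilities. We give a polynomial-time method, \pp, whose guarantee assumes \emph{no relation} between the predictor and the labels. From $n$ labeled, finite-precision predictions over $m$ classes, it matches every re-weighing up to $\tilde O(\sqrt{m/n})$ plus a \emph{disorder} term, which measures how badly that re-weighing ranks the classes it does not predict. As a result, the method converges to the Bayes optimum under unknown label shift and unknown temperature, and its error is always at most twice that of the best class weights, plus the same $\tilde O(\sqrt{m/n})$. The rate is minimax optimal up to one logarithm, and no polynomial-time statistical query algorithm can lower the coefficient of the disorder term. We also extend the method, at the same rate, to concave metrics that are available only through queries.
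\end{abstract}

\section{Introduction}

Suppose that a team rents a multiclass model through an API. The model returns class probabilities, and the team has a few labeled examples from its own population and a metric it cares about. A natural way to adapt the model is to multiply each of the $m$ probabilities by a class weight and predict the largest product. Searching a grid of weights takes time exponential in $m$, so \citet{devic} proposed \cw, which tunes each weight against one reference class.

Their main result is that \cw{} recovers the Bayes optimal classifier for every linear diagonal metric. It comes with a finite-sample bound of order $m/\sqrt n$ on the $\ell_1$ error of the weights. Both statements take the black box to be the true conditional label distribution of the target population. A model that needs adapting will seldom satisfy this, and without it \cw{} can turn an almost perfect predictor into one that is almost always wrong (Proposition~\ref{prop:cw}). This leads to our question:
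\begin{quote}
\emph{What can be guaranteed in polynomial time, with about as many labels as there are weights to learn, when the black box \textbf{may be wrong in arbitrary ways}?}
\end{quote}

\paragraph{Contributions.}
We introduce \pp{} in Section~\ref{sec:method}. Like \cw, it sees only predictions and labels, and it learns only comparisons between pairs of classes. It replaces the reference class by a fractional Hamiltonian path through the classes, chosen separately for each input.

In Section~\ref{sec:analysis} we prove that, for every target distribution and every linear diagonal metric $f$, its output $\hat h$ satisfies
\[
f(\hat h)\ \ge\ \max_{w}\big[f(h_w)-\dis(w)\big]-\tilde O\big(\sqrt{m/n}\big).
\]
Here $h_w$ is the classifier with class weights $w$. The disorder $\dis(w)$ never exceeds the error of $h_w$, and it vanishes when $w$ ranks the classes correctly. This one inequality thus gives both a factor-two guarantee for arbitrary black boxes and exact consistency for a large nonparametric family of misspecified ones. It needs no margin condition and no lower bound on class frequencies. We then extend the method to concave metrics.

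Section~\ref{sec:lower} shows that the inequality is essentially tight. The rate $\sqrt{m/n}$ is necessary, and the coefficient $1$ of $\dis(w)$ cannot be lowered by efficient statistical query algorithms. Moreover, unless $\mathrm{NP}=\mathrm{RP}$, no efficient method that returns a weight vector can satisfy it.

\subsection{Related Work}

Plugin methods for confusion-matrix metrics are developed in generality by \citet{narasimhan}, whose bounds pay for the $\ell_1$ distance between the predictor and the true conditional probabilities. The closest guarantee under distribution shift is that of \citet{hiranandani} for smooth concave metrics. They allow feature-dependent shifts, but use the training data. Their bound contains the predictor's $\ell_1$ error multiplied by the size of the correction weights, and a sampling term of order $m^{3/2}/\sqrt n$ times the smoothness constant. Neither work competes with the best weights for an inaccurate predictor. Empirical risk minimization over the weights does, at rate $\tilde O(\sqrt{m/n})$. However, \citet{bourke} show that re-optimizing class weights is NP-complete, and their exact algorithm is polynomial only for constant $m$.

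When the black box merely marks a subset of the classes as available, class weights reduce to a ranking, as in the sleeping experts problem. For subsets of size two, \citet{hazan} obtain the rate $\tilde O(\sqrt{m/n})$ by a semidefinite relaxation. For general subsets with one correct class, \citet{emamjomeh} use a knockout tournament to make $O(\log m)$ times the optimal number of mistakes, plus $O(m^2)$. Tournaments that convert pairwise regret into multiclass regret were studied earlier by \citet{beygelzimer}. These three papers are the closest to ours in technique. Our additions are the fractional path, which yields the sharp coefficient, and a pairwise learner that handles input-dependent scores with nearly linearly many labels.

Several tools are borrowed. Lemma~\ref{lem:path} is a fractional form of the theorem of \citet{redei} that every tournament has a Hamiltonian path. The log-determinant regularizer is from \citet{christiano}. Sampling frequencies follows \citet{rahimi}, and encoding offsets as phases follows \citet{singer}. The reduction from concave to linear objectives is the primal--dual scheme of \citet{agrawal}. Our statistical query bound combines an encoding of disjunctions by rankings, as in \citet{kanade}, with the usual moment-matching argument \citep[e.g.,][]{dachman}.

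\section{Preliminaries}

Let $D$ be a target distribution on $\mathcal X\times[m]$, where $m\ge2$. Write $\eta(x)_k=\Pr[y=k\mid x]$ and $\nu_k=\Pr[y=k]$. A black box $b$ maps each input to a probability vector over $[m]$. The learner receives $(b(x_t),y_t)$ for $n$ independent draws $(x_t,y_t)\sim D$. We write $\odot$ for the entrywise product and $\mathbf e_k$ for the $k$th basis vector.

Weights $w\in\R^m_{\ge0}$ rank the classes at $x$ by decreasing $w_kb(x)_k$, with ties going to the smaller index. We denote this order by $\succ_{w,x}$ and its top class by $h_w(x)$.

\textbf{Metrics and Confusion Matrices.}
For a possibly randomized classifier $h$, let $c(h)_k=\Pr[y=k,\ h(x)=k]$ be the diagonal of its confusion matrix, and let $\miss(h)=\nu-c(h)$. A \emph{linear diagonal} metric and its error are
\[
f(h)=\langle\beta,c(h)\rangle,\qquad \err(h)=\langle\beta,\miss(h)\rangle,\qquad\beta\in[0,1]^m .
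\]
This includes the normalization $\|\beta\|_1=1$ of \citet{devic}. Querying the metric at the confusion matrix $\mathbf e_k\mathbf e_k^\top$ returns $\beta_k$, so after $m$ queries we may treat $\beta$ as known.

A \emph{concave diagonal} metric is $f(h)=\psi(c(h))$, where $\psi:\R^m\to\R$ is concave, nondecreasing, and $1$-Lipschitz in $\ell_1$. We access $\psi$ through value queries and do not assume that it is smooth.\footnote{If $\psi$ is given only on $[0,1]^m$, extend it by $s\mapsto\max_{s'\in[0,1]^m}\{\psi(s')-\|(s'-s)_+\|_1\}$. This preserves the three properties, and the maximum is attained by clipping $s$ to $[0,1]^m$.} Up to scaling, worst-class recall is an example.

\begin{definition}[Disorder]
For $p\in\R^m$ and an order $k_1\succ\dots\succ k_m$, let
\[
\dis(p,\succ)=\min_{p'_2\ge\dots\ge p'_m}\ \sum_{i=2}^m|p_{k_i}-p'_i| .
\]
For a linear diagonal metric, let $\dis(w)=\E_x\big[\dis(\beta\odot\eta(x),\succ_{w,x})\big]$.
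\end{definition}
The top class does not enter this definition. Taking $p'=0$ shows that
\begin{equation}\label{eq:diserr}
0\le\dis(w)\le\err(h_w).
\end{equation}

\section{Post-processing Predictions along Hamiltonian Paths}

We describe the method in Section~\ref{sec:method} and state its guarantees in Section~\ref{sec:analysis}. All proofs are in Appendix~\ref{app}.

\subsection{The \pp{} Method}\label{sec:method}

We first record what goes wrong with a fixed reference class.

\begin{proposition}\label{prop:cw}
For every $\xi\in(0,1)$ there is a three-class instance on which the unmodified black box has accuracy at least $1-\xi$, while \cw, run on the population to maximize accuracy, has accuracy at most $\xi$.
\end{proposition}

Our only assumption concerns the format of the predictions.

\begin{assumption}[Finite precision]\label{ass}
There are $\iota>0$ and a known integer $M\ge1$ such that $b(x)_k\propto\exp(\iota\,u(x)_k)$ for observed scores $u(x)\in\{0,\dots,M\}^m$.
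\end{assumption}
This holds when log-probabilities are reported in fixed-point notation. Our bounds depend on $M$ only through
\[
\kappa=\lceil\log_2(m^2(M+1))\rceil ,
\]
so any other black box can be rounded very finely at little cost (Appendix~\ref{app:round}).

\textbf{From comparisons to a prediction.}
Suppose that we have numbers $P_{jk}\in[0,1]$ with $P_{jk}+P_{kj}=1$, expressing our confidence that $j$ outranks $k$ on the current input. Let $\mathcal Z$ be the set of edge weights $z_{jk}=z_{kj}\ge0$, $j\ne k$, such that
\[
\sum_{j<k}z_{jk}=m-1,\qquad
\sum_{\substack{j<k\\ j,k\in S}}z_{jk}\le|S|-1\quad(\emptyset\ne S\subseteq[m]),\qquad
\sum_{j\ne k}z_{jk}\le2\quad(k\in[m]).
\]
These are the fractional spanning trees of degree at most two. They include all Hamiltonian paths.

\begin{lemma}\label{lem:path}
For every such $P$, one can find in polynomial time a point $z\in\mathcal Z$ for which
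\begin{equation}\label{eq:q}
q_k=1-\sum_{j\ne k}z_{jk}P_{jk}
\end{equation}
defines a probability vector.
\end{lemma}

We predict by sampling from $q$. The probability of missing the label $y$ is then \emph{exactly} the weighted loss on the comparisons along the edges at $y$. The next lemma describes how a genuine ranking performs on those same edges.

\begin{lemma}\label{lem:order}
Let $z\in\mathcal Z$, let $\succ$ be an order with top class $k_1$, and put $\phi_k=1-\sum_{j\succ k}z_{jk}$. Then $\phi_{k_1}=1$ and $\phi\in[-1,1]^m$, and for all $p\in\R^m$,
\[
\langle p,\phi\rangle\ \ge\ p_{k_1}-\dis(p,\succ).
\]
If $p'\in\R^m$ is nonincreasing along $\succ$, the right side is at least $\max_kp_k-2\|p-p'\|_1$.
\end{lemma}

\textbf{Learning the comparisons.}
It remains to predict comparisons as well as the best weights do. Fitting a threshold to each pair would use order $m^2$ parameters, so we tie the pairs together through a Fourier expansion of the sign function.

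\begin{lemma}\label{lem:fourier}
Let $K=2^\kappa$ and $R=\lceil8\kappa^2n^2\ln(4K/\delta)\rceil$. One can efficiently sample amplitudes $a_1,\dots,a_R\in[0,2\kappa]$ and frequencies $\omega_1,\dots,\omega_R$ such that, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:sign}
\Big|\frac1R\sum_{r=1}^Ra_r\sin(\omega_rd)-\sign(d)\Big|\le\frac1n\qquad\text{for all integers }0<|d|<K .
\end{equation}
\end{lemma}

At a single frequency, a class weight acts as a phase. We relax the matrix of phase differences to the set $\mathcal E$ of Hermitian positive semidefinite $m\times m$ matrices with unit diagonal. For $\bX=(X^1,\dots,X^R)\in\mathcal E^R$ and a score vector $u$, define
\[
F_{jk}(\bX,u)=\frac1R\sum_{r=1}^Ra_r\operatorname{Im}\!\Big(X^r_{jk}\,e^{\mathrm i\omega_rm(u_j-u_k)}\Big),
\qquad
\Gamma(\bX)=-\frac1R\sum_{r=1}^R\ln\det(I+X^r).
\]
Let $P_{jk}(\bX,u)$ be $(1+F_{jk}(\bX,u))/2$ clipped to $[0,1]$. Since $F_{kj}=-F_{jk}$, we have $P_{jk}+P_{kj}=1$. Algorithm~\ref{alg} combines these pieces.

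\begin{algorithm}[ht]
\caption{\pp}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} scores $u_t=u(x_t)$ and labels $y_t$ for $t\in[n]$; class costs $\lambda_t=\beta$ for all $t$.
\State Sample $(a_r,\omega_r)_{r\le R}$ as in Lemma~\ref{lem:fourier}.
\For{$t=1,\dots,n$}
\State Let $\bX_t$ minimize $\sum_{s<t}\ell_s(\bX)+4\kappa\sqrt{n/m}\;\Gamma(\bX)$ over $\mathcal E^R$.
\State For any $u$, let $z_t(u)$ and $q_t(u)$ denote the output of Lemma~\ref{lem:path} on $P(\bX_t,u)$.
\State Define $\ell_t(\bX)=\lambda_{t,y_t}\sum_{j\ne y_t}z_t(u_t)_{jy_t}\max\big\{0,\tfrac12(1+F_{jy_t}(\bX,u_t))\big\}$.
\EndFor
\State \textbf{Inference:} given $x$, draw $t\in[n]$ uniformly and sample $\hat h(x)$ from $q_t(u(x))$.
\end{algorithmic}
\end{algorithm}

\textbf{Discussion.}
The comparisons of \cw{} form a star, and those of a knockout tournament form a tree of degree about $\log_2m$. In Lemma~\ref{lem:order}, the spanning tree constraints ensure that nothing is lost when the ranking is correct. The degree bound limits the loss when it is incorrect, and paths have the smallest possible degree.

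\subsection{Analysis}\label{sec:analysis}

Our main result is the following.

\begin{theorem}\label{thm:main}
Let $D$ be any distribution, $b$ any black box satisfying Assumption~\ref{ass}, and $f$ any linear diagonal metric. Algorithm~\ref{alg} runs in time $\mathrm{poly}(m,n,\log M,\log(1/\delta))$, and with probability at least $1-\delta$,
\[
f(\hat h)\ \ge\ \max_{w\in\R^m_{\ge0}}\big[f(h_w)-\dis(w)\big]-\varepsilon_n,
\qquad
\varepsilon_n=8\kappa\sqrt{\frac mn}+3\sqrt{\frac{\ln(2/\delta)}n}.
\]
\end{theorem}

Let $f^\star=\sup_hf(h)$ be the Bayes optimal value, taken over all randomized classifiers on $\mathcal X$.

\begin{corollary}\label{cor}
On the event of Theorem~\ref{thm:main}, the following hold together.
\begin{enumerate}
\item[(i)] $\err(\hat h)\le2\min_w\err(h_w)+\varepsilon_n$.
\item[(ii)] If $\beta_k\eta(x)_k=g_x(w_kb(x)_k)$ for some $w$ and some nondecreasing functions $g_x$, then $f(\hat h)\ge f^\star-\varepsilon_n$.
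\end{enumerate}
\end{corollary}

The setting of \citet{devic} is the case of (ii) in which $w=\beta$ and every $g_x$ is the identity. Here $w$ is unknown, and $g_x$ may vary arbitrarily with $x$. For example, (ii) covers $\eta(x)_k\propto v_kb(x)_k^{\alpha}$ for an unknown label shift $v$ and an unknown $\alpha>0$. For accuracy, it continues to apply if labels are also replaced by uniformly random ones at an unknown, input-dependent rate.

For concave metrics we let the costs $\lambda_t$ change from round to round. Part (b) below applies to real-valued black boxes. It therefore contains the case $b=\eta$ with no precision or continuity assumption.

\begin{theorem}\label{thm:concave}
Let $D$ be any distribution and $f$ any concave diagonal metric. Each guarantee below is achieved with probability at least $1-\delta$ by a variant of Algorithm~\ref{alg}, using polynomial time and polynomially many queries to $\psi$.
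\begin{enumerate}
\item[(a)] Under Assumption~\ref{ass}, for every mixture $h$ of the classifiers $h_w$,
\[
f(\hat h)\ge\psi\big(\nu-2\miss(h)\big)-O\Big(\kappa\sqrt{m/n}+\sqrt{\log(2/\delta)/n}\Big).
\]
\item[(b)] For an arbitrary black box, write $b^v(x)=v\odot b(x)/\langle v,b(x)\rangle$. Then
\[
f(\hat h)\ge f^\star-2\inf_{v\in[1,e^{mn/2}]^m}\E\|\eta(x)-b^v(x)\|_1-O\Big(\log(mn)\sqrt{m/n}+\sqrt{\log(2/\delta)/n}\Big).
\]
\end{enumerate}
\end{theorem}

Part (a) says that $\hat h$ does as well as any mixture of re-weighings would if its misses in each class were doubled. In part (b), the black box is charged only for the error that remains after the best label-shift correction, with a coefficient that does not grow with the size of the shift.

\section{Lower Bounds}\label{sec:lower}

We now examine the three main features of Theorem~\ref{thm:main}. The metric throughout this section is accuracy. First, the rate is optimal up to the factor $\kappa$, even without limits on computation.

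\begin{proposition}\label{prop:rate}
Let $n\ge m$. For every learner there is an instance with $M=1$, satisfying the hypothesis of Corollary~\ref{cor}(ii), on which $f^\star-\E f(\hat h)\ge\frac1{16}\sqrt{\lfloor m/2\rfloor/n}$.
\end{proposition}

Next we consider the disorder term. A statistical query (SQ) algorithm \citep{kearns} accesses $D$ by submitting functions $\Psi:\mathcal X\times[m]\to[-1,1]$ and receiving $\E_D\Psi$ up to a tolerance $\tau$.

\begin{theorem}\label{thm:sq}
For every $\rho\in[0,1)$ and integer $d\ge2$ there is $\epsilon>0$ with the following property. Suppose that an SQ algorithm makes $Q$ queries of tolerance $\tau$, and on every instance with $M=4$ returns, with probability at least $2/3$, a classifier $h$ with
\[
f(h)\ge\max_w\big[f(h_w)-\rho\dis(w)\big]-\epsilon .
\]
Then $Q/\tau^2=\Omega_{\rho,d}(m^d)$ for infinitely many $m$.
\end{theorem}

Thus no coefficient below $1$ is attainable with SQ complexity $C(\epsilon)\,\mathrm{poly}(m)$, for any function $C$. Finally, \pp{} does not return a weight vector, and this is unavoidable.

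\begin{proposition}\label{prop:proper}
Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm whose output has the form $h_w$ satisfies the guarantee of Theorem~\ref{thm:main}, even for $M=1$.
\end{proposition}

\section{Limitations and Conclusions}

The output of \pp{} is randomized, and training it requires large semidefinite programs. We have not optimized the running time or tested the method empirically. Our metrics depend on the classifier only through the diagonal of its confusion matrix, which excludes macro F-measure and the Matthews correlation coefficient. Theorem~\ref{thm:sq} concerns the coefficient of the disorder term, and we do not claim that the worst-case factor two in Corollary~\ref{cor}(i) is optimal. We also do not know whether the dependence on $\log M$ can be removed in polynomial time.

Within these limits, efficient post-processing does not require an accurate black box. A nearly linear number of labels suffices to reach the Bayes optimum when some re-weighing ranks the classes correctly, and to stay within a factor two of the best re-weighing otherwise.

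\appendix
\section{Proofs}\label{app}

\subsection{Results from Section~\ref{sec:method}}

\begin{proof}[Proof of Proposition~\ref{prop:cw}]
Use three inputs, with predictions proportional to $(4,8,1)$, $(1,1,4)$ and $(1,16,16)$. Give them labels $2,1,3$ and masses $1-\xi,\xi/2,\xi/2$, respectively. The black box classifies the first input correctly.

Before normalization, \cw{} sets $w_3=1$. For $k=1,2$ it chooses $w_k$ to maximize accuracy on the examples labeled $k$ or $3$, using the rule that predicts $k$ if $w_kb_k>b_3$ and $3$ otherwise. These rules are perfect exactly when $w_1\in(4,16]$ and $w_2\in(1/8,1]$. Hence $4w_1>8w_2$, and the first input is misclassified.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
Let $L_k(z)=\sum_{j\ne k}z_{jk}P_{jk}$. Given a probability vector $p$, sort the classes so that $p_{k_1}\ge\dots\ge p_{k_m}$, and let $z\in\mathcal Z$ be the path that visits them in this order. Then
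\[
\sum_kp_kL_k(z)=\sum_{i<m}\big(p_{k_i}P_{k_{i+1}k_i}+p_{k_{i+1}}P_{k_ik_{i+1}}\big)\le\sum_{i<m}p_{k_i}\le1 .
\]
By the minimax theorem, a single $z\in\mathcal Z$ satisfies $L_k(z)\le1$ for all $k$. For this $z$ we have $q\ge0$. Also $\sum_kL_k(z)=\sum_{j<k}z_{jk}=m-1$, so $\sum_kq_k=1$.

The first two families of constraints in $\mathcal Z$ define the spanning tree polytope, which has a polynomial-size extended formulation \citep{martin}. Adding the degree constraints and $L_k(z)\le1$ gives a polynomial-size linear program. We fix a deterministic solver for it.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:order}]
No class outranks $k_1$, so $\phi_{k_1}=1$. The degree constraints give $|\phi_k|\le1$. Write the order as $k_1\succ\dots\succ k_m$, and let $\Phi_i=\sum_{l=2}^i\phi_{k_l}$. Each edge within $\{k_1,\dots,k_i\}$ is subtracted exactly once in this sum, at its lower endpoint. Hence
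\[
\Phi_i=(i-1)-\sum_{l<l'\le i}z_{k_lk_{l'}}\ge0,\qquad\Phi_m=0 .
\]
For any $p'_2\ge\dots\ge p'_m$, summation by parts gives
\[
\sum_{i=2}^mp'_i\phi_{k_i}=\sum_{i=2}^{m-1}(p'_i-p'_{i+1})\Phi_i\ge0 .
\]
Therefore $\langle p,\phi\rangle\ge p_{k_1}-\sum_{i\ge2}|p_{k_i}-p'_i|$, which proves the first inequality.

Now let $p'\in\R^m$ be nonincreasing along $\succ$. Then $\dis(p,\succ)\le\|p-p'\|_1$. For $k\ne k_1$ we also have $p_k-p_{k_1}\le(p_k-p'_k)+(p'_{k_1}-p_{k_1})\le\|p-p'\|_1$. Adding the two bounds finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fourier}]
For $1\le l<K$, the vectors $(\sin(\pi ld/K))_{d=1}^{K-1}$ form an orthogonal basis, each with squared norm $K/2$. The entries of the $l$th vector sum to $\cot(\pi l/2K)$ for odd $l$ and to $0$ for even $l$. Expanding the all-ones vector and using oddness in $d$, we get
\[
\sign(d)=\sum_{l=1}^{K-1}c_l\sin(\pi ld/K)\quad(0<|d|<K),
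\qquad
c_l=\frac2K\cot\Big(\frac{\pi l}{2K}\Big)\mathbf 1[l\text{ odd}]\in\Big[0,\frac4{\pi l}\Big].
\]
Draw $i$ uniformly from $\{0,\dots,\kappa-1\}$, and then $l$ uniformly from $\{2^i,\dots,2^{i+1}-1\}$. Put $\omega=\pi l/K$ and $a=\kappa2^ic_l\in[0,2\kappa]$. Then $\E[a\sin(\omega d)]=\sign(d)$. With $R$ independent copies, Hoeffding's inequality bounds the failure probability for each $d$ by $2\exp(-R/(8\kappa^2n^2))\le\delta/(2K)$. Take a union bound over $0<d<K$.
\end{proof}

\subsection{Full Analysis of \pp}

For a score vector $u$, write $\succ_{w,u}$ for the order by decreasing $w_ke^{\iota u_k}$, with ties going to the smaller index. Thus $\succ_{w,x}$ equals $\succ_{w,u(x)}$. We first show that every weight vector is represented in $\mathcal E^R$.

\begin{lemma}\label{lem:rep}
Suppose that \eqref{eq:sign} holds. For every $w\in\R^m_{\ge0}$ there is $\bX^w\in\mathcal E^R$ such that, for all $u\in\{0,\dots,M\}^m$ and $j\ne k$,
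\[
\Big|\tfrac12\big(1+F_{jk}(\bX^w,u)\big)-\mathbf 1[j\succ_{w,u}k]\Big|\le\frac1{2n}.
\]
\end{lemma}
\begin{proof}
The scores are bounded, so zero weights can be replaced by tiny positive weights, decreasing rapidly with the index, without changing any order. Put $\theta_k=(\ln w_k)/\iota$. The classes are then ranked by $u_k+\theta_k$.

If two consecutive sorted values of $\theta$ differ by more than $M+1$, shrink that gap to $M+1$. This also changes no order. After a translation we may therefore assume that $0\le\theta_k\le(m-1)(M+1)$.

Let $r_k\in\{0,\dots,m-1\}$ be the position of $(\theta_k-\lfloor\theta_k\rfloor,-k)$ among these $m$ pairs in increasing lexicographic order, and set $o_k=m\lfloor\theta_k\rfloor+r_k$. The integers $mu_k+o_k$ are distinct, lie in $[0,m^2(M+1))$, and decrease along $\succ_{w,u}$. Hence $d_{jk}=m(u_j-u_k)+o_j-o_k$ satisfies $0<|d_{jk}|<K$, and is positive exactly when $j\succ_{w,u}k$.

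Take $X^r_{jk}=e^{\mathrm i\omega_r(o_j-o_k)}$, which is a rank-one member of $\mathcal E$. Then $F_{jk}=\frac1R\sum_ra_r\sin(\omega_rd_{jk})$, and \eqref{eq:sign} applies.
\end{proof}

Let $\phi^w_t(u)$ be the vector of Lemma~\ref{lem:order} for the edge weights $z_t(u)$ and the order $\succ_{w,u}$. The next bound is deterministic, so it also applies to adaptively chosen sequences.

\begin{lemma}\label{lem:regret}
Suppose that \eqref{eq:sign} holds. For every sequence of scores $u_t\in\{0,\dots,M\}^m$, labels $y_t$ and costs $\lambda_t\in[0,1]^m$, and for every $w$,
\[
\sum_{t=1}^n\lambda_{t,y_t}\big(\phi^w_t(u_t)_{y_t}-q_t(u_t)_{y_t}\big)\le8\kappa\sqrt{mn}.
\]
\end{lemma}
\begin{proof}
We use the standard bound for follow-the-regularized-leader \citep[Theorem~2.11]{shalev}. If the losses are convex and $G$-Lipschitz, and the regularizer is $\sigma$-strongly convex in the same norm, then the regret over $n$ rounds is at most the range of the regularizer plus $nG^2/\sigma$.

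On tuples of Hermitian matrices use the norm $\|\mathbf H\|^2=\frac1R\sum_r\max_{j,k}|H^r_{jk}|^2$. Each $F_{jk}(\cdot,u)$ is linear and $2\kappa$-Lipschitz. The edge weights at $y_t$ sum to at most $2$, so $\ell_t$ is convex and $2\kappa$-Lipschitz.

Let $X\in\mathcal E$ and $A=I+X$. The second derivative of $-\ln\det$ at $A$ in a Hermitian direction $H$ is $\|W\|_F^2$, where $W=A^{-1/2}HA^{-1/2}$. Moreover,
\[
|H_{jk}|=\big|(A^{1/2}\mathbf e_j)^*\,W\,(A^{1/2}\mathbf e_k)\big|\le\|W\|_F\sqrt{A_{jj}A_{kk}}=2\|W\|_F .
\]
So $\Gamma$ is $\frac14$-strongly convex. Its range is at most $m\ln2$, because $1\le\det A\le2^m$ by Hadamard's inequality. With $\mu=4\kappa\sqrt{n/m}$ we obtain
\[
\sum_t\big(\ell_t(\bX_t)-\ell_t(\bX^w)\big)\le\mu m\ln2+\frac{16n\kappa^2}{\mu}\le7\kappa\sqrt{mn}.
\]
Since $P_{jk}\le\max\{0,(1+F_{jk})/2\}$, equation \eqref{eq:q} gives
\[
\ell_t(\bX_t)\ge\lambda_{t,y_t}\big(1-q_t(u_t)_{y_t}\big).
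\]
Lemma~\ref{lem:rep} and the degree bound give
\[
\ell_t(\bX^w)\le\lambda_{t,y_t}\big(1-\phi^w_t(u_t)_{y_t}\big)+1/n .
\]
The sum in the statement is thus at most $7\kappa\sqrt{mn}+1$.

Exact optimization is not needed. Line 4 is a convex program of polynomial size, which the ellipsoid method solves to any inverse polynomial accuracy in polynomial time \citep{gls}. By strong convexity, we can then compute $\bX_t$, and a rational $P$ with $P_{jk}+P_{kj}=1$, accurately enough to add at most $1$ to the total. As $\kappa\ge3$, the stated bound still holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The running time follows from Lemmas~\ref{lem:path} and~\ref{lem:fourier} and the preceding paragraph. There are finitely many maps $u\mapsto{\succ_{w,u}}$, so we can fix a maximizer $w$ of $f(h_w)-\dis(w)$. It does not depend on the sample. Condition on amplitudes and frequencies that satisfy \eqref{eq:sign}.

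Let $h_t$ be the classifier that samples from $q_t(u(x))$, and let $Z_t\in[-2,1]$ be the $t$th summand in Lemma~\ref{lem:regret}. The maps $q_t$ and $\phi^w_t$ are determined by the first $t-1$ examples. Writing $\E_t$ for expectation given those examples, Lemma~\ref{lem:order} yields
\[
\E_tZ_t=\E_x\big\langle\beta\odot\eta(x),\phi^w_t(u(x))\big\rangle-f(h_t)\ \ge\ f(h_w)-\dis(w)-f(h_t).
\]
By the Azuma--Hoeffding inequality, with probability at least $1-\delta/2$,
\[
\sum_t\E_tZ_t\le\sum_tZ_t+3\sqrt{n\ln(2/\delta)}\le n\varepsilon_n .
\]
Since $f(\hat h)=\frac1n\sum_tf(h_t)$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Part (i) follows from \eqref{eq:diserr} and $\err(h)=\langle\beta,\nu\rangle-f(h)$. In part (ii), $\beta\odot\eta(x)$ is nonincreasing along $\succ_{w,x}$. Hence $\dis(w)=0$ and $f(h_w)=\E\max_k\beta_k\eta(x)_k=f^\star$.
\end{proof}

\subsection{Real-Valued Predictions and Concave Metrics}\label{app:round}

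For an integer $J\ge2$ and $a\in[0,1]^m$, define
\[
U(a)_k=J^2+\big\lceil J\max\{\ln a_k,-J\}\big\rceil\in\{0,\dots,J^2\},
\qquad
\tilde a_k=\exp\big(U(a)_k/J-J\big).
\]
These are scores with $\iota=1/J$ and $M=J^2$, and they satisfy
\begin{equation}\label{eq:round}
0\le\tilde a_k-a_k\le2a_k/J+e^{-J}.
\end{equation}

To apply Theorem~\ref{thm:main} to a real-valued black box, use the scores $U(b(x))$. For positive $w$, rounding changes $\succ_{w,x}$ only if some $b(x)_k<e^{-J}$, or if two of the numbers $\ln(w_kb(x)_k)$ are within $1/J$ of each other. The integrand of $f(h_w)-\dis(w)$ lies in $[-1,1]$. So the guarantee against $w$ weakens by at most twice the probability of that event, while $\kappa=O(\log(mJ))$.

\begin{proof}[Proof of Theorem~\ref{thm:concave}]
\emph{The variants.} In round $t$ we use a score map $x\mapsto u^{(t)}(x)$, both for training and for inference. For (a) it is $u(x)$. For (b) it is $U(\lambda_t\odot b(x))$ with $J=mn$, so that $\kappa=O(\log(mn))$. Let $h_t$ sample from $q_t(u^{(t)}(x))$, and put $u_t=u^{(t)}(x_t)$ and $\hat c_t=q_t(u_t)_{y_t}\mathbf e_{y_t}$.

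Let $\mathcal B$ be the unit $\ell_1$ ball, and start with $\lambda_1=0$. In round $t$, find $s_t\in\mathcal B$ that maximizes $\psi(s)-\langle\lambda_t,s\rangle$ to within $1/n$. Maximizing a concave function over $\mathcal B$ from value queries takes polynomial time \citep[Theorem~4.3.13]{gls}. Let $\lambda_{t+1}$ be the Euclidean projection of $\lambda_t+\frac12\sqrt{m/n}\,(s_t-\hat c_t)$ onto $[0,1]^m$. The output $\hat h$ is the uniform mixture of the $h_t$.

\emph{Reduction to linear metrics.} Let $\bar s$ and $\bar c$ be the averages of $s_t$ and $\hat c_t$. The costs follow projected gradient ascent on a set of diameter $\sqrt m$, with gradients of norm at most $2$, so their regret is at most $2\sqrt{mn}$. Since $\psi$ is nondecreasing and Lipschitz,
\[
\psi(\bar s)-\psi(\bar c)\le\|(\bar s-\bar c)_+\|_1
=\max_{\lambda\in[0,1]^m}\langle\lambda,\bar s-\bar c\rangle
\le\frac1n\sum_t\langle\lambda_t,s_t-\hat c_t\rangle+2\sqrt{\frac mn}.
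\]
For any $s^*\in\mathcal B$, concavity and the choice of $s_t$ give
\[
\psi(\bar s)\ge\psi(s^*)+\frac1n\sum_t\langle\lambda_t,s_t-s^*\rangle-\frac1n .
\]
Put $Y_t^w=\lambda_{t,y_t}\phi^w_t(u_t)_{y_t}\in[-1,1]$. Combining the last two displays with Lemma~\ref{lem:regret} shows that, for every $w$,
\begin{equation}\label{eq:dual}
\psi(\bar c)\ge\psi(s^*)+\frac1n\sum_t\big(Y^w_t-\langle\lambda_t,s^*\rangle\big)-O\big(\kappa\sqrt{m/n}\big).
\end{equation}
We have $\E_t\hat c_t=c(h_t)$. Azuma--Hoeffding and a union bound over the $2^m$ sign vectors give, with probability at least $1-\delta/4$,
\[
|\psi(\bar c)-f(\hat h)|\le\|\bar c-c(\hat h)\|_1=O\Big(\sqrt{(m+\log(2/\delta))/n}\Big).
\]
For any fixed distribution over $w$, we may average \eqref{eq:dual} over it. A second use of Azuma--Hoeffding, failing with probability at most $\delta/4$, then replaces each $Y^w_t$ by $\E_tY^w_t$ at a total cost of $O(\sqrt{\log(2/\delta)/n})$. It remains to bound these conditional means.

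\emph{Part (a).} There are finitely many distinct $h_w$, so we can fix a mixture $h$ that maximizes $\psi(\nu-2\miss(h))$. Take $s^*=\nu-2\miss(h)$, which lies in $\mathcal B$ because $|s^*_k|\le\nu_k$. By Lemma~\ref{lem:order},
\[
\phi^w_t(u(x))_y\ge1-2\cdot\mathbf 1[h_w(x)\ne y].
\]
Thus $\E_tY^w_t\ge\langle\lambda_t,\nu-2\miss(h_w)\rangle$. The average of the right side over the mixture is $\langle\lambda_t,s^*\rangle$, which proves (a).

\emph{Part (b).} Fix $h$ and $v$ within $1/n$ of the supremum defining $f^\star$ and the infimum in the statement. Take $s^*=c(h)$ and $w=v$. At an input $x$, let
\[
a=\lambda_t\odot b(x),\qquad p=\lambda_t\odot\eta(x),\qquad p'=\frac{v\odot\tilde a}{\langle v,b(x)\rangle}.
\]
The vector $p'$ is nonincreasing along $\succ_{v,U(a)}$. Using \eqref{eq:round}, $\langle v,b(x)\rangle\ge1$ and $v_k\le e^{J/2}$, we get
\[
\|p'-\lambda_t\odot b^v(x)\|_1\le\frac2J+me^{-J/2}\le\frac{2+m}J\le\frac2n .
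\]
Hence $\|p-p'\|_1\le\|\eta(x)-b^v(x)\|_1+2/n$, and Lemma~\ref{lem:order} gives
\[
\E_tY^v_t\ge\E_x\max_k\lambda_{t,k}\eta(x)_k-2\,\E\|\eta(x)-b^v(x)\|_1-\frac4n .
\]
The first term is at least $\langle\lambda_t,c(h)\rangle$, which proves (b).
\end{proof}

\subsection{Lower Bounds}

In these constructions $\iota=1$, and we describe weights by their offsets $\theta_k=\ln w_k$.

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
Form $r=\lfloor m/2\rfloor$ disjoint pairs of classes. Let $x$ be a uniformly random pair, and let $u(x)$ be its indicator vector. Independently for each pair, choose a favored member uniformly at random. Given $x$, the label is the favored member with probability $\frac12+\gamma$ and the other member otherwise, where $\gamma=\frac18\sqrt{r/n}$. Giving offset $1/2$ to favored classes and $0$ to the rest verifies the hypothesis of Corollary~\ref{cor}(ii).

Consider two instances that differ in one pair. Their sample distributions have Kullback--Leibler divergence at most $\frac nr\cdot\frac{4\gamma^2}{1/4-\gamma^2}\le\frac12$. By Pinsker's inequality, their total variation distance is at most $\frac12$. So on each pair, the learner fails to predict the favored member with average probability at least $\frac14$. Each such failure costs at least $2\gamma/r$. The average regret is therefore at least $\gamma/2$.
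\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
\emph{A function with no low-degree part.} For an integer $B\ge2$ and $i\in[d]$, let $n_i=B^{i-1}$ and $\gamma_i=\prod_{j\ne i}n_j/(n_j-n_i)$. Lagrange interpolation gives $p(0)=\sum_i\gamma_ip(n_i)$ for every univariate polynomial $p$ of degree below $d$. As $B\to\infty$, we have $\gamma_1\to1$ and $\gamma_i\to0$ for $i\ge2$. Fix $B$ so that $\Lambda=\sum_i|\gamma_i|$ satisfies $\Lambda\le2$ and $\rho\Lambda<1$, and put $k=n_d$.

For $\xi\in\{\pm1\}^k$, let $|\xi|$ count the entries equal to $+1$. Define
\[
G(\xi)=\begin{cases}
1&\text{if }|\xi|=0,\\
-\gamma_i\big/\binom k{n_i}&\text{if }|\xi|=n_i,\\
0&\text{otherwise.}
\end{cases}
\]
Then $|G|\le2$ and $\sum_{|\xi|>0}|G(\xi)|=\Lambda$. The average of a monomial of degree below $d$ over $\{|\xi|=j\}$ is a polynomial in $j$ of degree below $d$. By the interpolation identity, the Fourier coefficients $\hat G(S)$ therefore vanish for $|S|<d$.

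\emph{The instances.} The classes are $0$, $*$, and the triples $(l,i,\sigma)\in[k]\times[N]\times\{\pm1\}$, so $m=2kN+2$. The input $x=(i_l,\sigma_l)_{l\le k}$ is uniform. Call class $0$ and the $k$ classes $(l,i_l,\sigma_l)$ \emph{active}. Active classes have score $4$, class $*$ has score $2$, and all others have score $0$.

For a hidden $\zeta\in\{\pm1\}^{k\times N}$, put $\xi_l=\sigma_l\zeta_{l,i_l}$; the vector $\xi$ is uniform. Let $a=2/(2k+3)$. Under $D_\zeta$, the label is each active triple with probability $a$, class $0$ with probability $a+aG(\xi)/4$, and class $*$ with probability $a/2-aG(\xi)/4\in[0,a]$. Define $D_0$ in the same way with $G$ replaced by zero. No classifier has accuracy above $a$ under $D_0$.

Let $w$ give offset $\sigma\zeta_{l,i}/2$ to $(l,i,\sigma)$ and offset zero to classes $0$ and $*$. It ranks the active classes first, then $*$, then the rest. Class $0$ is on top exactly when $|\xi|=0$. Under $D_\zeta$ we therefore have $f(h_w)=a+g$, where $g=a2^{-k}/4$.

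Resetting $\eta(x)_0$ to $a$ makes $\eta(x)$ nonincreasing along the order, and this change is free when class $0$ is on top. So $\dis(w)\le g\Lambda$. Choose $\epsilon=g(1-\rho\Lambda)/2$, which does not depend on $N$. A successful output has accuracy at least $a+\epsilon$ under $D_\zeta$.

\emph{Queries reveal little.} For a fixed query $\Psi$, let $\varphi(x)=\frac a4(\Psi(x,0)-\Psi(x,*))$, so that $|\varphi|\le\frac12$. Then
\[
\E_{D_\zeta}\Psi-\E_{D_0}\Psi=\E_x[G(\xi)\varphi(x)]
=\sum_{|S|\ge d}\ \sum_{i_S\in[N]^S}\frac{\hat G(S)}{N^{|S|}}\,
\E\Big[\varphi(x)\prod_{l\in S}\sigma_l\ \Big|\ i_S\Big]\prod_{l\in S}\zeta_{l,i_l}.
\]
Distinct pairs $(S,i_S)$ give distinct monomials in $\zeta$. For uniform $\zeta$, the second moment of this difference is thus at most $\frac14N^{-d}\sum_S\hat G(S)^2\le N^{-d}$.

Let the oracle answer with $\E_{D_0}\Psi$ whenever that answer is within tolerance. Fix the algorithm's randomness, and consider the run in which all answers come from $D_0$. For the algorithm to succeed on $D_\zeta$, either one of the $Q$ queries of this run must deviate by more than $\tau$, or the accuracy of its output must deviate by at least $\epsilon$. Accuracy is itself the expectation of a query. Markov's inequality now gives
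\[
\tfrac23\le\big(Q/\tau^2+1/\epsilon^2\big)N^{-d}.
\]
For large $N$ this implies $Q/\tau^2\ge N^d/2=\Omega_{\rho,d}(m^d)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:proper}]
We reduce from the NP-hard maximum acyclic subgraph problem. Given a loopless digraph $([m],A)$, draw a uniform arc $(j,k)$. Let $x=\{j,k\}$, let $u(x)$ be its indicator vector, and let $y=j$.

For any $w$, order the vertices by decreasing weight, with ties going to the smaller index. The accuracy of $h_w$ is at most the fraction of arcs that point forward in this order. Conversely, every vertex order is realized by distinct offsets in $[0,1)$. For such offsets the two members of $x$ are ranked first and second. The accuracy then equals the forward fraction, and $\dis(w)=0$.

Hence $\max_w[f(h_w)-\dis(w)]$ is the optimal forward fraction. Take $\delta=1/3$ and a polynomially large $n$ with $\varepsilon_n<1/|A|$. Weights satisfying Theorem~\ref{thm:main} then give an optimal vertex order with probability at least $2/3$, which implies $\mathrm{NP}=\mathrm{RP}$.
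\end{proof}

\end{document}
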